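# Sparse Updates Can Improve Generalization: Minimax Rates for Randomized Subspace Descent Without Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized subspace descent (RSD) reads and updates a fraction $\alpha$ of the parameter space per step. For smooth convex losses, Liang et al. bound its excess risk through this coverage alone, and their bounds treat sparsity as a cost. We ask whether coverage determines generalization, and whether sparsity can help. We consider convex Lipschitz losses in high dimension, with $N$ samples and $T\ge1/\alpha$ projected gradients of the empirical risk. With coordinate blocks or one-sided matrix projections, the minimax excess risk is
$$\Theta\big((\alpha T)^{-1/4}+N^{-1/2}\big).$$
With unrestricted subspaces of rank at least $\log N$, it is
$$\Theta\big((\alpha T)^{-1/2}+T^{-1/4}+N^{-1/2}\big).$$
RSD with uniformly random subspaces and a randomized step length attains the second rate. Without that modification it attains the same dependence on $\alpha$ and $T$, with $N^{-1/10}$ as the last term. Thus laws of equal coverage optimize at the same rate but generalize at different rates. Reaching excess risk $\varepsilon$ in dimension $d$ takes $\Theta(d/\varepsilon^2)$ scalar gradient measurements with random subspaces, against $\Theta(d/\varepsilon^4)$ with blocks or full gradients.

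## 1 Introduction

Subspace methods reduce the work of an iteration by using only part of the gradient. Liang et al. [9] study their generalization through the update
$$x^{t+1}=x^t-\eta\,\Pi_t\nabla F_{\mathcal S}(x^t),\qquad \mathbb E\,\Pi_t=\alpha I,$$
where $F_{\mathcal S}$ is the empirical risk and $\Pi_t$ is a random orthogonal projector. This covers gradient descent (GD), block coordinate descent (BCD), one-sided projections of weight matrices, and stochastic subspace descent (SSD). Their common-step convex bounds depend on the projector law only through the coverage $\alpha$, and are best at $\alpha=1$. Their experiments compare methods on the clock $\tau=\alpha T$, which counts gradient information in units of one full gradient. This suggests a question:

*At the same clock, can a sparse method generalize better than GD, and does the choice of subspaces matter?*

Without smoothness, the answer to both parts is yes. Three difficulties have to be addressed.

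*(i)* The usual stability proof gives neighboring runs the same projectors. Since $\mathbb E\|\Pi(g-g')\|^2=\alpha\|g-g'\|^2$, its mean-square recursion cannot distinguish laws of equal coverage.

*(ii)* A uniformly random subspace produces noise whose direction is nearly independent of the data, but whose magnitude is not.

*(iii)* The known lower bound for full-batch learning [1] counts rounds, and does not reflect how much of each gradient is read.

**Table 1:** Excess risk for convex Lipschitz losses, up to constants, with $\tau=\alpha T\ge1$. Lower bounds hold in high dimension.

| Subspaces | Method | Bound | Excess risk |
|---|---|---|---|
| Full space [4, 1] | GD / any learner | upper / lower | $T^{-1/4}+N^{-1/2}$ |
| Any isotropic law (Thm. 4.2) | RSD | upper | $\tau^{-1/4}+N^{-1/2}$ |
| Blocks, one-sided (Thm. 4.3) | any learner | lower | $\tau^{-1/4}+N^{-1/2}$ |
| Uniform, rank $\ge\log N$ (Thm. 4.5) | floored SSD | upper | $\tau^{-1/2}+T^{-1/4}+N^{-1/2}$ |
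| Uniform, any rank (Thm. 4.7) | unmodified SSD | upper | $\tau^{-1/2}+T^{-1/4}+N^{-1/10}$ |
| Arbitrary (Thm. 4.9) | any learner | lower | $\tau^{-1/2}+T^{-1/4}+N^{-1/2}$ |

We prove three main results.

- **Low coverage improves generalization at a fixed clock.** We couple neighboring runs through *different* subspaces that produce almost the same noise. A floor on the step length makes the size of this noise nearly independent of the data. Decreasing $\alpha$ then improves $\tau^{-1/4}$ to $\tau^{-1/2}$.
- **Unmodified SSD shares the improvement.** We embed its noise in a Brownian motion and bound the information carried by the data-dependent time change. A sample size polynomial in $1/\varepsilon$, independent of $d$ and $\alpha$, suffices.
- **Blocks cannot share it.** Our lower bounds allow adaptive subspaces, arbitrary updates and randomization. They match the upper bounds for both kinds of subspaces.

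## 2 Related work

**Randomized Subspace Descent.** Kozak et al. [8] analyze the convergence of SSD. Omiya et al. [12] show that the sketch law affects optimization bounds under matrix smoothness. In our setting the optimization rates coincide, and the difference is statistical. Stability for smooth losses is studied in [16, 18] for coordinates and in [9] for general subspaces. Huang et al. [7] show that compressed updates can nearly match uncompressed risk bounds. Their sketch size is tied to the Gaussian width of the feasible set, which is of order $\sqrt d$ for a Euclidean ball.

**Stability-based Generalization Analysis.** The closest results are those of Bassily et al. [4] and Amir, Carmon, Koren and Livni [1]. The analysis in [4] shows that $O(\varepsilon^{-4})$ full gradients suffice for nonsmooth convex learning. Extending [2], the paper [1] shows that every full-batch method needs this many rounds, in dimension exponential in $N$. To our knowledge, $O(d/\varepsilon^4)$ was also the best known number of scalar gradient measurements in high dimension.

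We borrow several techniques. Lemma 3.3 uses the recursion of [4], and comparing output laws through a chosen coupling is familiar from Langevin analysis [13]. The random sign in Algorithm 1 appears in the private mechanism of Duchi et al. [5]. Theorem 4.7 uses comparison with a population trajectory [3] and a description-length argument in the spirit of [14]. Our hard instance follows the masking idea of [1], with random rotations [17] and nearly orthogonal codes [6, 10, 15]. Its matrix form and the accompanying rank argument yield the dependence on coverage.

## 3 Preliminaries

Norms are Euclidean or Frobenius. The letters $c,C$ denote positive universal constants that may change between occurrences.

### 3.1 Problem formulation

Let $\mathcal S=(\xi_1,\dots,\xi_N)$ be an i.i.d. sample, and put
$$F(x)=\mathbb E f(x;\xi),\qquad F_{\mathcal S}(x)=\frac1N\sum_{i=1}^N f(x;\xi_i),\qquad x\in\mathbb R^d.$$
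A problem includes a measurable choice of subgradients $\nabla f(x;\xi)$. Their population and sample averages are $\nabla F(x)$ and $\nabla F_{\mathcal S}(x)$. The excess risk of an output $\hat x$ is $\mathcal E(\hat x)=\mathbb EF(\hat x)-\min F$.

**Definition 3.1 (Subspace oracle).** A query is a point $x$ and an orthogonal projector $\Pi$ of rank $r$. The answer is $\Pi\nabla F_{\mathcal S}(x)$, and the coverage is $\alpha=r/d$.

**Definition 3.2 (Column oracle).** Identify $\mathbb R^d$ with $\mathbb R^{n\times m}$, and allow only the projectors $X\mapsto XRR^\top$, where $R\in\mathbb R^{m\times s}$ has orthonormal columns. The coverage is $\alpha=s/m$.

When $R$ consists of standard basis vectors, the column oracle reads $s$ of $m$ coordinate blocks. General $R$ gives the one-sided projections of [9, Appendix E.2].

A *learner* makes $T$ adaptive, possibly randomized queries and outputs any point of $\mathbb R^d$. It has no other access to the problem. It therefore reads $\tau d$ scalars in total.

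### 3.2 Algorithm

**Algorithm 1 (RSD with step floor $\lambda\ge0$).** Set $x^0=0$. For $t=0,\dots,T-1$:

1. Draw a fresh projector $\Pi_t$ from a fixed law with $\mathbb E\Pi_t=\alpha I$. Query $p_t=\Pi_tg_t$, where $g_t=\nabla F_{\mathcal S}(x^t)$.
2. If $\|p_t\|\ge\lambda$, set $x^{t+1}=x^t-\eta p_t$.
3. Otherwise draw $\zeta_t\in\{-1,1\}$ with mean $\|p_t\|/\lambda$, and set $x^{t+1}=x^t-\eta\lambda\zeta_t\,p_t/\|p_t\|$. If $p_t=0$, use a uniform unit vector in the range of $\Pi_t$ as the direction.

Return $\bar x=T^{-1}\sum_{t<T}x^t$.

The expected step is $-\eta\alpha g_t$ for every $\lambda$, and $\lambda=0$ is the update of [9]. We say *SSD* when the range of $\Pi_t$ is a uniformly random subspace of dimension $r$.

### 3.3 Stability and generalization

Excess risk depends only on the law of the output given the sample. We may therefore choose how to generate that law from data-independent seeds.

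**Lemma 3.3 (Risk under a chosen coupling).** *Suppose Assumption 4.1 below holds. Let $x^0=0$ and $x^{t+1}=x^t-\eta\Psi(g_t,\vartheta_t)$, with i.i.d. seeds $\vartheta_t$ independent of $\mathcal S$. Assume that for all $g,g'$ in the unit ball,*
$$\mathbb E\Psi(g,\vartheta)=\alpha g,\qquad \mathbb E\|\Psi(g,\vartheta)\|^2\le\sigma^2,\qquad \mathbb E\|\Psi(g,\vartheta)-\Psi(g',\vartheta)\|^2\le\nu^2.$$
*For any $\varepsilon>0$, the step size $\eta=1/(\varepsilon\tau)$ gives*
$$\mathcal E(\bar x)\le\frac\varepsilon2+\frac1\varepsilon\left[\frac{\sigma^2}{2\alpha^2T}+\frac{\nu}{\alpha\sqrt T}+\frac4N\right].\tag{1}$$

Sharing projectors gives $\nu\asymp\sqrt\alpha$. Our improvement comes from a representation with $\nu$ essentially of order $\alpha$.

## 4 Theoretical results

### 4.1 Basic assumptions

**Assumption 4.1 (Convex Lipschitz problem).** Each $f(\cdot;\xi)$ is convex and $1$-Lipschitz on $\mathbb R^d$. The risk $F$ is finite and has a minimizer $x^\star$ with $\|x^\star\|\le1$.

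We impose this assumption throughout, together with $d\ge2$ and $\tau\ge1$. For Lipschitz constant $G$ and radius $D$, all risk bounds are multiplied by $GD$.

Write $\mathfrak M_{\rm sub}$ and $\mathfrak M_{\rm col}$ for the minimax excess risks under the two oracles. Each is the infimum over learners of the supremum over problems.

### 4.2 Blocks and one-sided projections

**Theorem 4.2 (What coverage alone guarantees).** *Run Algorithm 1 with $\lambda=0$ and any law satisfying $\mathbb E\Pi=\alpha I$. With $\varepsilon=\tau^{-1/4}+N^{-1/2}$ and $\eta=1/(\varepsilon\tau)$, we have $\mathcal E(\bar x)\le C\varepsilon$.*

**Theorem 4.3 (Lower bound for the column oracle).** *If $n\ge(2NTm)^C$, then*
$$\mathfrak M_{\rm col}\ge c\big(\tau^{-1/4}+N^{-1/2}\big).$$

*Remark 4.4 (Why blocks do not help).* In the hard instance, every gradient mixes a weak useful direction with a direction penalized only by unseen examples. The learner can dilute the harmful directions by averaging. Each column query adds rank at most $s$ to the matrices it can average, and this limits the dilution to that of $\alpha T$ full gradients. See Appendices B.1 and B.2.

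### 4.3 Uniformly random subspaces

**Theorem 4.5 (Floored SSD).** *Let $\rho=1+(\log N)/r$. Run SSD with $\lambda=2\sqrt{\alpha\rho}$ and $\eta=1/(\varepsilon\tau)$, where*
$$\varepsilon=(\rho/\tau)^{1/2}+(\rho/T)^{1/4}+N^{-1/2}.$$
*Then $\mathcal E(\bar x)\le C\varepsilon$.*

*Remark 4.6 (Sharing the noise).* For a unit vector $g$ and small $\alpha$, the projection $\Pi g$ has a component of size about $\alpha$ along $g$. Its orthogonal component has size about $\sqrt\alpha$ and a nearly uniform direction. Two runs can share the larger component by using different subspaces. The floor keeps its length nearly the same when their gradients have different norms. See Appendix B.3.

**Theorem 4.7 (Unmodified SSD).** *Run SSD of any rank with $\lambda=0$ and $\eta=1/(\varepsilon\tau)$, where*
$$\varepsilon=\tau^{-1/2}+T^{-1/4}+N^{-1/10}.$$
*Then $\mathcal E(\bar x)\le C\varepsilon$.*

*Remark 4.8 (Data-dependent noise levels).* Without the floor, the gradient norms control the speed at which noise accumulates. We show that $O(N^{3/5})$ bits describe this speed accurately enough, however large $d$ and $T$ are. See Appendix B.4.

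**Theorem 4.9 (Lower bound for arbitrary subspaces).** *If $d\ge(2NT)^C$, then for every rank $r$,*
$$\mathfrak M_{\rm sub}\ge c\big(\tau^{-1/2}+T^{-1/4}+N^{-1/2}\big).$$

The term $T^{-1/4}$ is the barrier of [1], and the term $N^{-1/2}$ is classical [11]. Appendix B.5 derives all three terms.

**Corollary 4.10 (Minimax rates).** *Under the respective dimension conditions, and with $r\ge\log N$ for the subspace oracle,*
$$\mathfrak M_{\rm col}\asymp(\alpha T)^{-1/4}+N^{-1/2},\qquad \mathfrak M_{\rm sub}\asymp(\alpha T)^{-1/2}+T^{-1/4}+N^{-1/2}.$$

*Remark 4.11 (The separation is statistical).* When an empirical minimizer lies in the unit ball, RSD with any isotropic law and $\eta=\tau^{-1/2}$ has optimization error at most $\tau^{-1/2}$, by (3) below. The instance in Appendix B.5 does not depend on the data, so this rate is optimal for both oracles. Coverage thus determines the optimization rate, but not the learning rate.

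### 4.4 Practical interpretation

**Choosing coverage.** At the optimal sample size $N\asymp\varepsilon^{-2}$, Corollary 4.10 gives the following requirements.

| Access | Rounds | Scalars read |
|---|---|---|
| Full gradients | $\varepsilon^{-4}$ | $d\varepsilon^{-4}$ |
| Blocks or one-sided projections | $\varepsilon^{-4}/\alpha$ | $d\varepsilon^{-4}$ |
| Uniform subspaces | $\varepsilon^{-4}+\varepsilon^{-2}/\alpha$ | $d(\alpha\varepsilon^{-4}+\varepsilon^{-2})$ |

The choice $\alpha\asymp\varepsilon^2$ minimizes both resources at once. It needs the same order of rounds as GD and reads only an $\varepsilon^2$ fraction of each gradient.

**A separation for the original update.** Take $\alpha=1/m$, $T=m^2$, $N=m^5$ and $n$ large. Unmodified SSD has excess risk $O(m^{-1/2})$. Every block method with the same coverage and horizon has worst-case excess risk $\Omega(m^{-1/4})$. So does every full-gradient method that reads the same number of scalars.

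## 5 Conclusion

For convex Lipschitz learning, the geometry of the subspaces matters beyond their coverage. Uniformly random subspaces reduce the gradient information needed for generalization to the amount needed for optimization. Blocks and one-sided projections give no such reduction in the worst case.

**Limitations and future work.** We do not know whether unmodified SSD attains $N^{-1/2}$, or whether the factor $\rho$ is needed at ranks below $\log N$. Theorem 4.3 requires large blocks, so it does not cover single coordinates or square matrices. The guarantees concern averaged iterates and full-batch access. Our accounting excludes the arithmetic of a dense random projection. Finding fast structured projections with the same guarantee is a natural next question.

## A Technical lemmas

**Lemma A.1 (Uniform projections).** *Let $\Pi$ be a uniformly random rank-$r$ projector and $\hat g$ a unit vector. Then*
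$$\Pi\hat g\overset{d}{=}B\hat g+\sqrt{B(1-B)}\,u,$$
*where $u$ is uniform on the unit sphere of $\hat g^\perp$ and independent of $B\overset d=\|\Pi\hat g\|^2$. Moreover,*
$$\mathbb EB=\alpha,\qquad\mathbb EB^2\le3\alpha^2,\qquad\mathbb Ee^{dB/4}\le2^{r/2}.\tag{2}$$

*Proof.* The decomposition follows from $\langle\Pi\hat g,\hat g\rangle=\|\Pi\hat g\|^2$ and invariance under orthogonal maps fixing $\hat g$. The variable $B$ has law $\mathrm{Beta}(r/2,(d-r)/2)$, with $B=1$ if $r=d$. Hence
$$\mathbb EB^j=\prod_{i=0}^{j-1}\frac{r+2i}{d+2i}\le\mathbb E(\chi_r^2/d)^j,$$
which gives (2). □

**Lemma A.2 (Reduction to the ball).** *Consider a family of convex problems on the unit ball, with subgradients bounded by $L$ and a common constant value of $f(0;\xi)$. Restrict queries and outputs to the ball, and let each query also reveal the intercept $F_{\mathcal S}(x)-\langle\nabla F_{\mathcal S}(x),x\rangle$. If the minimax excess risk in this model is at least $\varepsilon$, then the corresponding minimax risk under Assumption 4.1 is at least $\varepsilon/(3L)$.*

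*Proof.* Add a constant so that $f(0;\xi)=2L$. On the ball we then have $f\ge L$ and $b(y;\xi):=f(y;\xi)-\langle\nabla f(y;\xi),y\rangle\in[0,2L]$. With $t(x)=\max\{1,\|x\|\}$, define
$$\tilde f(x;\xi)=\sup_{\|y\|\le1}\big\{\langle\nabla f(y;\xi),x\rangle+b(y;\xi)t(x)\big\}=t(x)\,f\big(x/t(x);\xi\big).$$
This extension is convex and $3L$-Lipschitz. The supremum is attained at $y=x/t(x)$, which gives the subgradient $\nabla f(y;\xi)+b(y;\xi)\,y\,\mathbf 1\{\|x\|>1\}$. A query to the extension can therefore be simulated by one query in the ball. Replacing $x$ by $x/t(x)$ does not increase $\tilde f$, so minimizers and outputs can be taken in the ball. Divide by $3L$. □

**Lemma A.3 (Sampling error).** *Both minimax risks are at least $cN^{-1/2}$.*

*Proof.* On the ball take $f(x;\xi)=\xi x_1$, where $\xi\in\{-1,1\}$ has mean $\pm\theta$ and $\theta=1/(4\sqrt N)$. By Pinsker's inequality, the two sample laws have total variation distance at most $1/2$. At every point the two excess risks are nonnegative and sum to $2\theta$. One of the expected excess risks is therefore at least $\theta/2$. Apply Lemma A.2. □

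**Proof of Lemma 3.3.** For any $x$ independent of the seeds, expanding $\|x^{t+1}-x\|^2$, summing and using convexity gives
$$\mathbb E[F_{\mathcal S}(\bar x)-F_{\mathcal S}(x)]\le\frac{\mathbb E\|x\|^2}{2\eta\alpha T}+\frac{\eta\sigma^2}{2\alpha}.\tag{3}$$

Replace $\xi_i$ by an independent copy and rerun with the same seeds. Let $\Delta_t$ be the difference of the iterates, $g_t'$ the gradient in the second run, and $a_t^2=\mathbb E\|\Delta_t\|^2$. Monotonicity of the shared subgradients gives $\langle\Delta_t,g_t-g_t'\rangle\ge-2\|\Delta_t\|/N$. Thus
$$a_{t+1}^2\le a_t^2+4\eta\alpha a_t/N+\eta^2\nu^2.$$
For $a=\max_{t\le T}a_t$ we get $a^2\le4\eta\alpha Ta/N+\eta^2\nu^2T$, and so $a\le4\eta\alpha T/N+\eta\nu\sqrt T$.

The second output $\bar x^{(i)}$ has the law of $\bar x$ and is independent of $\xi_i$. Therefore
$$\mathbb E[F(\bar x)-F_{\mathcal S}(\bar x)]=\frac1N\sum_i\mathbb E\big[f(\bar x^{(i)};\xi_i)-f(\bar x;\xi_i)\big]\le a.$$
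Add (3) at $x=x^\star$ and substitute $\eta=1/(\varepsilon\alpha T)$. □

## B Detailed proofs of major theorems

### B.1 Proof of Theorem 4.2

Apply Lemma 3.3 with $\Psi(g,\Pi)=\Pi g$, $\sigma^2=\alpha$ and $\nu^2=4\alpha$. The bracket in (1) is $1/(2\tau)+2/\sqrt\tau+4/N\le C\varepsilon^2$. □

### B.2 Proof of Theorem 4.3

By Lemma A.3 it suffices to prove the term $\tau^{-1/4}$. We work in the model of Lemma A.2, with
$$\varepsilon=\frac{\tau^{-1/4}}{16},\qquad\beta=\frac{\varepsilon^2}{2000\,TN^2},\qquad\delta=\beta^2.$$

**The instance.** Let $\xi$ be uniform on $[2N]$. The index set $\mathcal I$ consists of $0$ and all pairs $(J,i)$ with $J\subset[2N]$, $|J|=N$ and $i\in[T+1]$.

Choose unit vectors $(u_p)_{p\in\mathcal I}$ with $|\langle u_p,u_{p'}\rangle|\le\delta/(2T)$ for $p\ne p'$. Random sign vectors achieve this in dimension $O(T^2\delta^{-2}\log|\mathcal I|)$. Adjoin orthonormal vectors $v,e_1,\dots,e_{2N}$ orthogonal to that space, and call the resulting space $\mathbb R^k$. Put
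$$q_\xi=\varepsilon v+\frac\varepsilon8e_\xi,\qquad w_{(J,i)}=\frac1{\sqrt N}\sum_{\xi\notin J}e_\xi,\qquad w_0=0,\qquad o_p=\frac\varepsilon8\mathbf 1\{p=0\}.$$

Let $O\in\mathbb R^{n\times km}$ have orthonormal columns. For $X\in\mathbb R^{n\times m}$ and $a\in\mathbb R^k$, write
$$Y=O^\top X,\qquad Y[a]=(a^\top\otimes I_m)Y\in\mathbb R^{m\times m},\qquad y(a)=\frac{\operatorname{tr}Y[a]}{\sqrt m}.$$
Then $|y(a)|\le\|Y[a]\|\le\|a\|\|X\|$. The gradient of $X\mapsto y(a)$ is $O(a\otimes I_m)/\sqrt m$. Define the seminorm
$$\|Y\|_\xi=\max_I\Big(\sum_{p\in I}\|Y[u_p]\|^2\Big)^{1/2},$$
where $I$ ranges over sets of at most $T$ indices $(J,i)$ with $\xi\notin J$. The loss is
$$f(X;\xi)=y(q_\xi)+\max_{p\in\mathcal I}z_p+\Big(\|Y\|_\xi-\frac\varepsilon{16}\Big)_+,\qquad z_p=y(u_p+\beta w_p)+o_p.\tag{4}$$
Ties in the maximum are broken in a fixed order.

The Gram matrix of any $T$ of the vectors $u_p$ has spectrum in $[1/2,3/2]$. Hence (4) is convex and $5$-Lipschitz, and $f(0;\xi)=\varepsilon/8$. At the unit-norm point $-O(v\otimes I_m)/\sqrt m$ every loss equals $-7\varepsilon/8$, so
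$$\min_{\|X\|\le1}F(X)\le-7\varepsilon/8.\tag{5}$$

**Reachable points.** Fix $\mathcal S$. Call $p$ *admissible* if $p=0$, or if $p=(J,i)$ and $J$ contains every sample value. There are at least $T+1$ nonzero admissible indices. Let $q_{\mathcal S}$ be the sample average of $q_\xi$, and put $a_p=q_{\mathcal S}+u_p+\beta w_p$.

Call a point $X$ of the unit ball *reachable* if
$$\Big\|Y-\sum_{p\in I}a_p\otimes A_p\Big\|\le\delta,\qquad\sum_{p\in I}\operatorname{rank}A_p\le Ts,\tag{6}$$
for some set $I$ of at most $T$ admissible indices and some $A_p\in\mathbb R^{m\times m}$.

**Lemma B.1.** *At a reachable point $X$:*

*(a) the last term of (4) vanishes near $X$ for every $\xi\in\mathcal S$;*

*(b) every maximizer of $z_p$ is admissible;*

*(c) $F(X)\ge-3\varepsilon/8$.*

*Proof.* Set $A_p=0$ for $p\notin I$, and write $c_p=\operatorname{tr}A_p/\sqrt m$ and $\bar c=\sum_pc_p$. Projecting (6) on the span of the $u_p$ gives $\sum_p\|A_p\|^2\le2(1+\delta)^2\le4$. Thus $\sum_p|c_p|\le\sum_p\|A_p\|\le2T$. Contracting (6) with $u_p$ and with $w_p$ now gives, for every $p\in\mathcal I$,
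$$\|Y[u_p]-A_p\|\le2\delta,\qquad\big|y(w_p)-\bar c\langle w_p,q_{\mathcal S}\rangle\big|\le2T\beta+\delta.\tag{7}$$

(a) If $\xi\in\mathcal S$ and $\xi\notin J$, then $(J,i)$ is inadmissible and $A_{(J,i)}=0$. Hence $\|Y\|_\xi\le2\delta\sqrt T<\varepsilon/16$.

(b) Suppose first that $\bar c\ge-\varepsilon/16$. Then $\sum_{p\in I\cup\{0\}}(c_p+o_p)\ge\varepsilon/16$, so some admissible $p$ has $z_p\ge\varepsilon/(32T)-2\delta-\beta$. Every inadmissible $p'$ has $z_{p'}\le2\delta+\beta$, which is smaller.

Suppose next that $\bar c<-\varepsilon/16$. Choose an admissible $p\notin I\cup\{0\}$. We have $\langle w_p,q_{\mathcal S}\rangle=0$, whereas $\langle w_{p'},q_{\mathcal S}\rangle\ge\varepsilon/(8N^{3/2})$ for inadmissible $p'$. By (7),
$$z_p-z_{p'}\ge\frac{\beta\varepsilon^2}{128N^{3/2}}-4\delta-2\beta(2T\beta+\delta)\ge\frac{\beta\varepsilon^2}{128N^{3/2}}-10T\beta^2>0.$$

(c) Let $Z^2=\sum_{p\ne0}\|A_p\|^2$. Since $|\operatorname{tr}A|\le\sqrt{\operatorname{rank}A}\,\|A\|$, the rank bound in (6) and Cauchy–Schwarz give
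$$|\bar c|\le|c_0|+\sqrt{Ts/m}\;Z\le2+\sqrt\tau\,Z.\tag{8}$$
Also $y(v)\ge\varepsilon\bar c-\delta$. The first term of (4) therefore has mean at least $-2\varepsilon^2-\varepsilon^2\sqrt\tau Z-\delta-\varepsilon/8$. Any index outside $I$ shows that the second term is at least $-2\delta-\beta$.

A fresh $\xi$ lies outside each $J$ with probability $1/2$. By (7) and Jensen's inequality for the Euclidean norm, $\mathbb E_\xi\|Y\|_\xi\ge Z/2-2\delta\sqrt T$. Summing the three terms,
$$F(X)\ge\Big(\frac12-\varepsilon^2\sqrt\tau\Big)Z-2\varepsilon^2-\frac{3\varepsilon}{16}-\beta-5\delta\sqrt T.$$
The coefficient of $Z$ is positive, $2\varepsilon^2\le\varepsilon/8$, and $\beta+5\delta\sqrt T\le6\beta\le\varepsilon/16$. This proves (c). □

**Every query is reachable.** Fix $\mathcal S$ and the learner's seed, and draw $O$ uniformly. For each sequence $(p_1,\dots,p_T)$ of admissible indices, consider a *scripted run*. In it, the $t$-th query $(X_t,R_t)$ receives the answer
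$$O(a_{p_t}\otimes R_tR_t^\top)/\sqrt m\quad\text{and the intercept }o_{p_t}.\tag{9}$$
Write $X_{T+1}$ for the output.

Before choosing $X_t$, this run has observed exactly the restriction of $O$ to the span $V_t$ of the columns of $a_{p_j}\otimes R_j$, $j<t$. By rotation invariance, conditionally on these observations, $OV_t^\perp$ is a uniformly random subspace of $(OV_t)^\perp$. It has dimension at most $km$, and $(OV_t)^\perp$ has dimension at least $n/2$ when $n\ge2km$. Applying (2) to each column of $X_t$ gives
$$\Pr\big(\|P_{V_t^\perp}O^\top X_t\|>\delta\big)\le m\,2^{km/2}e^{-n\delta^2/8}.$$

If this deviation does not occur, $X_t$ is reachable. Indeed, $P_{V_t}O^\top X_t=\sum_{j<t}a_{p_j}\otimes(R_jC_j)$ for some matrices $C_j\in\mathbb R^{s\times m}$, and grouping equal indices gives (6).

Take a union bound over at most $|\mathcal I|^T$ scripts and $T+1$ times. If $n\ge C\delta^{-2}(km+T\log|\mathcal I|)$, then with probability at least $1/2$ all points of all scripted runs are reachable. This requirement is polynomial in $N,T,m$.

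On that event the true run is a scripted run, by induction. If it follows a script up to time $t$, then $X_t$ is reachable. Lemma B.1(a,b) shows that the true answer has the form (9) with an admissible index, which extends the script.

The output is therefore reachable, and its excess risk is at least $\varepsilon/2$ by (5) and Lemma B.1(c). Averaging over $\mathcal S$ and the seed, some fixed $O$ gives expected excess risk at least $\varepsilon/4$. Lemma A.2 completes the proof. □

### B.3 Proof of Theorem 4.5

The seed consists of three independent parts: a variable $B$ as in Lemma A.1, a uniform unit vector $\omega\in\mathbb R^d$, and a uniform number used to draw a sign.

Put $\Psi(0,\vartheta)=\lambda\omega$. For $g\ne0$, let $\hat g=g/\|g\|$, and let $u$ be the normalized projection of $\omega$ on $\hat g^\perp$. Let $\Lambda=\max\{\lambda,\|g\|\sqrt B\}$, draw a sign $\zeta$ with conditional mean $\|g\|\sqrt B/\Lambda$, and set
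$$\Psi(g,\vartheta)=\Lambda\theta,\qquad\theta=\zeta\sqrt B\,\hat g+\sqrt{1-B}\,u.$$
By Lemma A.1, the step of Algorithm 1 has this form with $\zeta u$ in place of $u$. Since $u$ is symmetric and independent of $(B,\zeta)$, the two laws agree. In particular $\mathbb E\Psi=\alpha g$ and $\mathbb E\|\Psi\|^2\le\lambda^2+\alpha\le5\alpha\rho$.

We compare $\Psi(g,\vartheta)$ with $\lambda\omega$, which does not depend on $g$:
$$\|\Psi(g,\vartheta)-\lambda\omega\|\le(\sqrt B-\lambda)_++\lambda\|\theta-u\|+\lambda\|u-\omega\|.$$
Here $\|\theta-u\|^2=2-2\sqrt{1-B}\le2B$, and likewise $\|u-\omega\|^2\le2\langle\omega,\hat g\rangle^2$. Both bounds have mean at most $2\alpha$.

For the first term, use $x_+\le e^{x-1}$, the identity $d\lambda^2/4=r+\log N$, and (2):
$$\mathbb E(\sqrt B-\lambda)_+^2\le\mathbb E(B-\lambda^2)_+\le\frac4{ed}\cdot\frac{2^{r/2}e^{-r}}N\le\frac\alpha N.$$

By Minkowski's inequality, Lemma 3.3 applies with
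$$\nu=2\big(3\lambda\sqrt\alpha+\sqrt{\alpha/N}\big)=12\alpha\sqrt\rho+2\sqrt{\alpha/N}.$$
The bracket in (1) is then at most
$$\frac{5\rho}{2\tau}+12\sqrt{\frac\rho T}+\frac2{\sqrt{\tau N}}+\frac4N\le C\varepsilon^2.\qquad\square$$

### B.4 Proof of Theorem 4.7

Write $h=\eta\alpha$, so that $hT=1/\varepsilon$. Set $M=N^{3/5}$ and $\ell=\tau/M$.

**Step 1: a Brownian representation.** Let $W$ be a Brownian motion in $\mathbb R^d$ with $W(v)\sim\mathcal N(0,vI/d)$. Let $B_0,B_1,\dots$ be i.i.d. copies of $B$. Take $W$, $(B_t)$ and $\mathcal S$ independent. Along the run, define
$$v_0=0,\qquad v_{t+1}=v_t+\|g_t\|^2B_t,\qquad Z_t=W(v_{t+1})-W(v_t).$$
If $g_t=0$, take a zero step. Otherwise let $u_t$ be the normalized projection of $Z_t$ on $g_t^\perp$, and set
$$x^{t+1}=x^t-\eta\Big(B_tg_t+\|g_t\|\sqrt{B_t(1-B_t)}\,u_t\Big).$$

Each $v_t$ is a bounded stopping time for the filtration of $W$ enlarged by $\mathcal S$ and $(B_t)$. Let $\mathbb E_t$ condition on $\mathcal S$, $B_0,\dots,B_{t-1}$, and $W$ stopped at $v_t$. When $g_t\neq0$, the strong Markov property gives $Z_t=\|g_t\|\sqrt{B_t}\,\gamma_t$, where $\gamma_t\sim\mathcal N(0,I/d)$ is independent of this past and of $B_t$. Lemma A.1 shows that the run has the law of SSD.

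Define $e_t$ by
$$x^{t+1}=x^t-hg_t-\eta Z_t-\eta e_t.\tag{10}$$
Then $\mathbb E_te_t=\mathbb E_tZ_t=0$. We have $e_t=0$ if $g_t=0$, and otherwise
$$\|e_t\|\le|B_t-\alpha|+B_t+\sqrt{B_t}\,\|u_t-\gamma_t\|.$$
Splitting $\gamma_t$ along $g_t$ and $g_t^\perp$ gives $\mathbb E_t\|u_t-\gamma_t\|^2\le1/d+\mathbb E(\chi^2_{d-1}/d-1)^2\le3/d$. With (2) and $1/d\le\alpha$, this yields
$$\mathbb E_t\|e_t\|^2\le25\alpha^2,\qquad\mathbb E_t\|Z_t\|^2\le\alpha.\tag{11}$$

**Step 2: a short record of the time change.** Let $\sigma_0=0$, and let $\sigma_{j+1}$ be the first time after $\sigma_j$ at which $\|W(v)-W(\sigma_j)\|=\sqrt\ell$. These times depend only on $W$. Put $j(v)=\max\{j:\sigma_j\le v\}$. Optional stopping gives
$$\ell\,\mathbb Ej(v_T)\le\sum_j\mathbb E\|W(\sigma_{j+1}\wedge v_T)-W(\sigma_j\wedge v_T)\|^2=\mathbb Ev_T\le\tau.$$

Let $\kappa=\lceil\ell/\alpha\rceil$ and $Q=\lfloor T/\kappa\rfloor\le M$. The *record* is the nondecreasing integer sequence $\pi=(j(v_{i\kappa}))_{i=0}^Q$, which starts at $0$. Give it length $|\pi|=Q+j(v_{Q\kappa})$. Summing over its $Q$ increments shows that $\sum_\pi2^{-|\pi|}=1$, where the sum runs over all such sequences. Also $\mathbb E|\pi|\le2M$.

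With $t'=\kappa\lfloor t/\kappa\rfloor$, define two population trajectories:
$$y^t=-h\sum_{i<t}\nabla F(y^i)-\eta W(\sigma_{j(v_{t'})}),\qquad z^t=-h\sum_{i<t}\nabla F(y^i)-\eta W(v_t).$$
Both are measurable with respect to the conditioning in $\mathbb E_t$. Since $\|W(v_{t'})-W(\sigma_{j(v_{t'})})\|\le\sqrt\ell$ and $\mathbb E\|W(v_t)-W(v_{t'})\|^2\le\alpha(\kappa-1)\le\ell$,
$$\mathbb E\|y^t-z^t\|\le2\eta\sqrt\ell=\frac2{\varepsilon\sqrt{M\tau}}.\tag{12}$$

**Step 3: empirical gradients are accurate along $y^t$.** Put $\Gamma(y)=\|\nabla F_{\mathcal S}(y)-\nabla F(y)\|$. For fixed $y$ we have $\mathbb E\Gamma(y)\le N^{-1/2}$. The bounded-differences inequality then gives $\Pr(\sqrt N\,\Gamma(y)>1+u)\le e^{-u^2/2}$, and hence $\mathbb Ee^{N\Gamma(y)^2/8}\le3$.

The point $y^t$ is a function $y^t(W,\pi)$ of the Brownian path and the record. Since $W$ is independent of $\mathcal S$, Jensen's inequality gives
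$$\mathbb E\Big[\frac N8\Gamma(y^t)^2-|\pi|\log2\Big]\le\log\sum_{\pi'}2^{-|\pi'|}\,\mathbb E\,e^{N\Gamma(y^t(W,\pi'))^2/8}\le\log3.$$
Consequently
$$\mathbb E\,\Gamma(y^t)^2\le20M/N.\tag{13}$$

**Step 4: SSD stays near the population trajectory.** Let $D_t=x^t-z^t$. The Brownian increments cancel in (10), leaving
$$D_{t+1}=D_t-h\big(g_t-\nabla F(y^t)\big)-\eta e_t.$$
Monotonicity of $\nabla F_{\mathcal S}$ between $x^t$ and $y^t$ gives
$$\langle D_t,g_t-\nabla F(y^t)\rangle\ge-2\|y^t-z^t\|-\|D_t\|\,\Gamma(y^t).$$
Let $a^2=\max_{t\le T}\mathbb E\|D_t\|^2$. Expand the square, use $\mathbb E_te_t=0$, and sum with (11)–(13):
$$a^2\le\frac8{\varepsilon^2\sqrt{M\tau}}+\frac{2a}\varepsilon\sqrt{\frac{20M}N}+\frac{29}{\varepsilon^2T}.$$
Therefore
$$a\le\frac C\varepsilon\Big[(M\tau)^{-1/4}+\sqrt{M/N}+T^{-1/2}\Big].\tag{14}$$

**Step 5: the population trajectory has small risk.** We have $z^{t+1}=z^t-h\nabla F(y^t)-\eta Z_t$. Convexity and the Lipschitz bound give
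$$\langle\nabla F(y^t),z^t-x^\star\rangle\ge F(z^t)-F(x^\star)-2\|y^t-z^t\|.$$
Expanding $\|z^{t+1}-x^\star\|^2$ and using (11) and (12), we obtain
$$\frac1T\sum_{t<T}\mathbb EF(z^t)-F(x^\star)\le\frac\varepsilon2+\frac1{\varepsilon\tau}+\frac4{\varepsilon\sqrt{M\tau}}.\tag{15}$$

Since $F$ is convex and $1$-Lipschitz, $\mathcal E(\bar x)$ is at most the sum of the right-hand sides of (14) and (15). Finally, $\sqrt{M/N}=N^{-1/5}$, and
$$(M\tau)^{-1/2}\le(M\tau)^{-1/4}=(N^{-1/5})^{3/4}(\tau^{-1})^{1/4}\le N^{-1/5}+\tau^{-1}.$$
Hence $\mathcal E(\bar x)\le\varepsilon/2+C(\tau^{-1}+T^{-1/2}+N^{-1/5})/\varepsilon\le C\varepsilon$. □

### B.5 Proof of Theorem 4.9

A full gradient determines all its projections. Theorem 4.3 with $m=s=1$ therefore gives the terms $T^{-1/4}+N^{-1/2}$. It remains to prove the term $\tau^{-1/2}$, again in the model of Lemma A.2.

Let $K=\lceil16\tau\rceil$, draw $a_1,\dots,a_K$ independently from $\mathcal N(0,I/d)$, and take the data-independent loss
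$$f(x)=\max_{i\le K}\langle a_i,x\rangle.$$
All intercepts are zero. For $d\ge CK$, the matrix $A=[a_1,\dots,a_K]$ has all singular values in $[0.95,1.05]$ with probability at least $3/4$. On this event $f$ is $2$-Lipschitz. The point $-0.95K^{-1/2}A(A^\top A)^{-1}\mathbf 1$ then lies in the unit ball and has value $-0.95/\sqrt K$.

Fix the learner's seed. For each script $(i_1,\dots,i_T)\in[K]^T$, consider the run whose $t$-th answer is $\Pi_ta_{i_t}$. Let $V_i$ be the sum of the subspaces queried at times with $i_t=i$. Then $\sum_i\dim V_i\le Tr=\tau d$.

Conditionally on the transcript, the vectors $P_{V_i^\perp}a_i$ are independent centered Gaussians with covariances $P_{V_i^\perp}/d$. Thus $z=K^{-1/2}\sum_ia_i$ is conditionally Gaussian, with covariance $\Sigma$ satisfying
$$\Sigma\preceq I/d,\qquad\operatorname{tr}\Sigma\ge1-\tau/K\ge15/16.$$

Let $P$ project on the orthogonal complement of the output $\hat x$. Conditionally, $\|Pz\|$ has second moment at least $15/16-1/d$. It is also a $d^{-1/2}$-Lipschitz function of a standard Gaussian vector. Gaussian concentration gives $\Pr(\|Pz\|^2<7/8)\le e^{-cd}$ for $d\ge C$.

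If $d\ge CT\log(2K)$, then with probability at least $3/4$ the inequality $\|Pz\|^2\ge7/8$ holds for all $K^T$ scripts. It then holds for the true run, which follows the script of its own maximizing indices.

With probability at least $1/2$, this event and the singular-value event both occur. In that case
$$\langle z,\hat x\rangle^2\le\|z\|^2-\|Pz\|^2\le1.05^2-\tfrac78<\tfrac14,\qquad f(\hat x)\ge\frac{\langle z,\hat x\rangle}{\sqrt K}\ge-\frac1{2\sqrt K},$$
so the excess risk is at least $0.45/\sqrt K$. Averaging over the seed, some fixed $A$ satisfying the singular-value bounds gives expected excess risk at least $c/\sqrt K$. Since $K\le17\tau$, Lemma A.2 completes the proof. □
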